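# On When Private Side Information Is Useless in Leaky Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under perfect $(W,S)$-privacy, a user who holds $M$ of the $K$ messages can retrieve another one as cheaply as if the database had only $K-M$ messages. This paper asks whether such side information is worth anything under $\varepsilon$-leaky $(W,S)$-privacy. We fix the number $N\ge2$ of servers and allow all zero-error schemes, linear or not, whose queries are independent of the message contents. Let $K\to\infty$ with $M/K\to\mu$ and $(N-1)K\mathrm e^{-\varepsilon}\to\lambda>0$. For $\mu<\min\{\frac1{10},\frac1{N+2}\}$, we prove that the side information leaves the limiting download cost unchanged if and only if
$$\mu\le\mu^*(\lambda)=\frac1\lambda-\frac1{\mathrm e^\lambda-1}.$$
If in addition $\mu<\frac32\mu^*(\lambda)$, we determine the limit exactly. Within the framework of Huangfu and Bai, the same threshold holds for all $\mu<1$. For fixed $K\ge M+3$, we find the first-order download cost as $\varepsilon\to\infty$; side information improves it exactly when $M>K/2-1$. Finally, the least leakage ratio exponent for a fixed cost in $(1,\frac N{N-1})$ is $\ln(K-M)+\mathcal O(1)$, uniformly in $M$.

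## 1 Introduction

In private information retrieval (PIR) [1], a user downloads one of $K$ messages from $N$ non-communicating servers that hold the same database, and no server may learn the demand index $W$. Sun and Jafar [2] showed that the least download per retrieved symbol is $1+\frac1N+\dots+\frac1{N^{K-1}}$.

This cost decreases if the user already holds $M$ messages, indexed by a set $S$ [3]. When both $W$ and $S$ must stay hidden, Chen, Wang and Jafar [4] proved that the optimal cost is
$$1+\frac1{N-1}\Big(1-\frac1{N^{K-M-1}}\Big).\tag{1}$$
Thus each known message effectively leaves the database. For $N\ge M+1$, Erhili and Heidarzadeh [5] attained (1) with only $N-1$ sub-packets per message.

The cost also decreases if the queries need only be $\varepsilon$-differentially private, as proposed by Samy et al. [6], [7]. By reweighting the code of Tian, Sun and Chen [8], Zhao et al. [9] achieved
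$$1+\frac1{N-1}\Big(1-\frac1{(1+r)^{K-1}}\Big),\qquad r=(N-1)\mathrm e^{-\varepsilon},\tag{2}$$
without side information.

Huangfu and Bai [10] combined the two directions in leaky PIR with side information (L-PIR-SI). For $\varepsilon$-leaky $(W,S)$-privacy and $M=1$, their construction, which uses $r\ge1$, has cost
$$1+\frac1{N-1}\Big(1-\frac1{(1+r)^{K-2}}\Big).\tag{3}$$
They left $M\ge2$ open.

Equations (1) and (3) suggest that private side information always replaces $K$ by $K-M$. For large $K$, however, (2) stays away from $\frac N{N-1}$ only when $r=\mathcal O(1/K)$, far from the range $r\ge1$. We ask whether, at this level of leakage, knowing a constant fraction of the database helps at all. The lower bound $\sum_{i=0}^{K-1}(N\mathrm e^\varepsilon)^{-i}$ of [7] tends to $1$ in this regime, so it cannot decide the question. The converses in [11] concern a restricted class of schemes and other leakage measures.

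**Contribution.** Let $M/K\to\mu$ and $Kr\to\lambda>0$. For $\mu<\min\{\frac1{10},\frac1{N+2},\frac32\mu^*(\lambda)\}$, we show that the optimal download cost converges to
$$\mathsf D_\infty(\lambda,\mu)=1+\frac1{N-1}\cdot\frac{\mathrm e^\lambda-1}{\mathrm e^\lambda-1+\max\{1,\mu/\mu^*(\lambda)\}},\qquad \mu^*(\lambda)=\frac1\lambda-\frac1{\mathrm e^\lambda-1}.\tag{4}$$
In this range the cost has a phase transition. Up to $\mu^*(\lambda)$, discarding all the side information is asymptotically optimal. Just beyond it, an optimal scheme stops requesting uncoded sub-packets. The converse covers nonlinear schemes and all message lengths, provided that the queries do not depend on the message contents.

For larger $\mu$, we prove the threshold only within the framework of [10]. For arbitrary schemes and any fraction $M/K$, we determine the first-order cost at high leakage when $K\ge M+3$, and the leakage ratio exponent up to an additive constant.

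## 2 Model and Preliminaries

We write $[a:b]=\{a,\dots,b\}$, $[a]=[1:a]$ and $x^+=\max\{x,0\}$. For a set $B$, we abbreviate $B\cup\{i\}$ to $B+i$ and $B\setminus\{i\}$ to $B-i$. A *$\mu$-random subset* contains each element independently with probability $\mu$.

### 2.1 Problem Formulation

Each of $N\ge2$ servers stores independent messages $X_1,\dots,X_K$, uniform on $\mathbb F_{\mathsf q}^L$. The user wants $X_W$ and knows $X_S$, where $S\subseteq[K]-W$ and $|S|=M\le K-2$.

The user draws queries $(Q_1,\dots,Q_N)$ from a finite set. Their law depends on $(W,S)$, and they are independent of the messages, as in the schemes of [4], [5], [9], [10]. Server $n$ returns an answer $A_n$ determined by $Q_n$ and the messages. For every query tuple of positive probability, $A_{1:N}$ and $X_S$ must determine $X_W$.

With entropies in base $\mathsf q$, the download cost of a scheme is
$$\max_{W,S}\ \frac1L\sum_{n=1}^N H(A_n\mid Q_n).$$
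Our lower bounds therefore also apply to the expected answer length, and to the cost defined through $H(A_n)$ in [10]. For our schemes, the three measures agree as $\mathsf q\to\infty$.

### 2.2 Leaky Privacy

In this model, the $\varepsilon$-leaky $(W,S)$-privacy of [10] reads
$$\Pr[Q_n=q\mid W,S]\le \mathrm e^\varepsilon\Pr[Q_n=q\mid W',S']$$
for all $n$, all $q$ and all admissible pairs. We denote by $\mathsf D(K,M,\varepsilon)$ the infimum of the cost over all such schemes, with $L$ and $\mathsf q$ arbitrary.

As in the privacy blanket of [12], put $\nu_n(q)=\min_{W,S}\Pr[Q_n=q\mid W,S]$. Then
$$\nu_n(q)\le\Pr[Q_n=q\mid W,S]\le\mathrm e^\varepsilon\nu_n(q).\tag{5}$$

### 2.3 Profiles

If $A$ is the answer of a given server to a fixed query, its *profile* is
$$\delta(B)=I(A;X_B)/L,\qquad B\subseteq[K].$$
The profile is nondecreasing, with $\delta(\emptyset)=0$ and $\delta([K])=H(A)/L$. It is also supermodular, because for $i\notin B$ the increment $\delta(B+i)-\delta(B)=1-H(X_i\mid A,X_B)/L$ is nondecreasing in $B$.

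Fix a query tuple for which $A_{1:N}$ and $X_S$ determine $X_W$. Let $\delta_n$ be the profile of $A_n$, and put $b_n=\delta_n([K])$ and $b=\sum_n b_n$. For $S\subseteq B\subseteq[K]-W$, the basic step of the converse in [2] gives
$$b-\sum_n\delta_n(B)\ \ge\ \frac{H(A_{1:N}\mid X_B)}L\ =\ 1+\frac{H(A_{1:N}\mid X_{B+W})}L.\tag{6}$$

## 3 Main Results

The number $N$ of servers is fixed. The first two theorems concern sequences with
$$K\to\infty,\qquad M/K\to\mu\in[0,1),\qquad (N-1)K\mathrm e^{-\varepsilon}\to\lambda\in(0,\infty).\tag{7}$$
The function $\mu^*$ in (4) decreases strictly from $\frac12$ to $0$ (see Appendix A).

**Theorem 1.** *Under (7), $\limsup\mathsf D(K,M,\varepsilon)\le\mathsf D_\infty(\lambda,\mu)$. If*
$$\mu<\min\Big\{\frac1{10},\ \frac1{N+2},\ \frac32\mu^*(\lambda)\Big\},\tag{8}$$
*then $\mathsf D(K,M,\varepsilon)\to\mathsf D_\infty(\lambda,\mu)$. Consequently, for $\mu<\min\{\frac1{10},\frac1{N+2}\}$, the optimal cost converges to its limit without side information,*
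$$\mathsf D_\infty(\lambda,0)=1+\frac{1-\mathrm e^{-\lambda}}{N-1},$$
*if and only if $\mu\le\mu^*(\lambda)$.*

For example, with two servers, knowing $9\%$ of the database gives no asymptotic gain for any $\lambda\le11$. At $\lambda=1$ the optimal cost tends to about $1.632$, whereas replacing $K$ by $K-M$ in (2) would predict $1.597$.

We call the schemes in the framework of [10] *single-sum schemes*; Section 4.1 recalls them. For these schemes the restriction on $\mu$ can be dropped.

**Theorem 2.** *Under (7), the optimal cost among single-sum schemes converges to $\mathsf D_\infty(\lambda,0)$ if and only if $\mu\le\mu^*(\lambda)$.*

The endpoint $\mu^*(0+)=\frac12$ has a finite counterpart for arbitrary schemes. Define
$$c(K,M)=\min_{h\in[M+1]}\ \binom{K-1}{h}\Big/\binom{M}{h-1}.$$

**Theorem 3.** *Let $c=c(K,M)$. If $\mathrm e^\varepsilon\ge(N+1)c$, then*
$$\mathsf D(K,M,\varepsilon)\ge1+\Big(\sqrt{\mathrm e^\varepsilon/c}+\sqrt{N+1}\Big)^{-2}.$$
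*For fixed $K\ge M+3$, we have $\mathsf D(K,M,\varepsilon)=1+(c+o(1))\mathrm e^{-\varepsilon}$ as $\varepsilon\to\infty$. Moreover, $c(K,M)$ equals $c(K,0)=K-1$ if and only if $M\le K/2-1$.*

For $M=1$ and $K\ge4$ the coefficient is $K-1$, while (3) would give $K-2$. Hence (3) cannot be extended from $r\ge1$ to all $\varepsilon$ in our model. The $\mathcal O(\log K)$ scaling law stated in [10] for $M=1$ remains true, and it has the following sharp form for every $M$.

**Theorem 4.** *Fix $D\in(1,\frac N{N-1})$. Then*
$$\inf\{\varepsilon\ge0:\mathsf D(K,M,\varepsilon)\le D\}=\ln(K-M)+\mathcal O(1),$$
*where the implied constant depends only on $N$ and $D$.*

Theorems 1 and 2 are proved in Sections 4 and 5. Theorems 3 and 4 are proved in Appendices B and C.

## 4 The Achievability Proof

### 4.1 General Construction

We use the framework of [10], which builds on [8]. Let $L=N-1$ and $X_i[0]=0$. A query is a vector $q\in[0:N-1]^K$, and its answer is $\sum_iX_i[q_i]$. The zero query receives no answer.

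The user draws a bijection $\pi:[N]\to[0:N-1]$ and two vectors $f^{(0)},f^{(1)}$ that are indexed by $[K]-W$ and agree outside $S$. The query to server $n$ has $q_W=\pi(n)$. Its other coordinates are $f^{(0)}$ at the *inference server* $\pi^{-1}(0)$ and $f^{(1)}$ at every other server. A single-sum scheme is any choice of the joint law of $(\pi,f^{(0)},f^{(1)})$ for each $(W,S)$.

### 4.2 Correctness and Download Cost

After the known terms are removed, the answers of server $\pi^{-1}(i)$ and the inference server differ by $X_W[i]$. Hence the user recovers $X_W$. If $P_0=\Pr[f^{(0)}=0]$, the cost is $1+\frac{1-P_0}{N-1}$.

### 4.3 The Scheme with Minimum Weight $h$

Choose $h\in[M+1]$ such that
$$h-1\le(N-1)(M-h+2)(1-\mathrm e^{-\varepsilon}),\tag{9}$$
and put
$$T_0=\binom M{h-1}r^{h-1},\qquad T_1=\sum_{i=h}^{K-1}\binom{K-1}ir^i,\qquad T=T_0+T_1.$$
The bijection $\pi$ is uniform. Independently of it, the two vectors are drawn as follows, where weight means Hamming weight.

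1. For each vector $f$ of weight $h-1$ supported in $S$, take $(f^{(0)},f^{(1)})=(0,f)$ with probability $\mathrm e^{-(h-1)\varepsilon}/T$.
2. For each vector $f$ of weight $i\ge h$, take $f^{(0)}=f$ with probability $\mathrm e^{-i\varepsilon}/T$. Set $f^{(1)}=f$ unless rule 3 modifies it.
3. Suppose that $f^{(0)}$ has weight $h$ and that exactly $s\in[h-1]$ of its nonzero coordinates lie in $S$. With probability $\frac s{(N-1)(M-s+1)}$, obtain $f^{(1)}$ by zeroing one of these $s$ coordinates, chosen uniformly.

By (9), the probability in rule 3 is at most $1-\mathrm e^{-\varepsilon}$. For $h=1$ the scheme has the weights of [9] and cost (2). Excluding light queries and dropping one known term are devices used in [5] for perfect privacy, with minimum weight $M+1$.

**Lemma 1.** *Under (9), this scheme satisfies $\varepsilon$-leaky $(W,S)$-privacy and has cost $1+\frac1{N-1}\cdot\frac{T_1}{T_0+T_1}$.*

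*Proof.* The cost follows from $P_0=T_0/T$. Let $q$ have weight $i$, and put $P=NT\Pr[Q_n=q\mid W,S]$. If $i=0$, then $P=T_0$. If $0<i<h$, then $P=0$. For $i\ge h$ it suffices to show that $\mathrm e^{-i\varepsilon}\le P\le\mathrm e^{-(i-1)\varepsilon}$.

**Case 1: $q_W=0$.** Rule 2 gives $P=\mathrm e^{-i\varepsilon}$.

**Case 2: $q_W\ne0$ and $i>h$.** The other coordinates of $q$ are drawn in rule 2 with probability $\mathrm e^{-(i-1)\varepsilon}/T$. They are then left unchanged with probability at least $\mathrm e^{-\varepsilon}$.

**Case 3: $q_W\ne0$ and $i=h$.** If the other nonzero coordinates all lie in $S$, only rule 1 contributes, and $P=\mathrm e^{-(h-1)\varepsilon}$. Otherwise $s-1\le h-2$ of them lie in $S$. Rule 3 then produces them from $(N-1)(M-s+1)$ vectors of weight $h$, each with conditional probability $\frac1{(N-1)(M-s+1)}$. Hence $P=\mathrm e^{-h\varepsilon}$. ∎

Under (7), the choice $h=1$ gives $T_0/T_1\to1/(\mathrm e^\lambda-1)$. If $\mu>0$, the choice $h=2$ eventually satisfies (9) and gives
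$$\frac{T_0}{T_1}\to\frac{\mu\lambda}{\mathrm e^\lambda-1-\lambda}=\frac{\mu/\mu^*(\lambda)}{\mathrm e^\lambda-1}.$$
The better choice attains (4). This proves the upper bounds and the "only if" statements in Theorems 1 and 2.

## 5 The Converse Proof

For single-sum schemes, the argument is a form of linear programming duality. A sum with $u$ unknown interfering messages receives a price depending on $u$. The inference server is credited $N-1$ times this price, and each other server is charged it once. Privacy then bounds the average charge of a query in terms of its average credit.

At the threshold, the required prices are not monotone in $u$, so they do not arise by averaging (6) over random sets. To treat arbitrary answers, we cut each profile into layers and price the layers separately. We then show that the slack in (6) absorbs the non-monotone part.

In this section $\mu_0$ denotes the limit of $M/K$, and $\mu>\mu_0$ is a number that still satisfies (8). Put
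$$\rho=\max\{1,\mu/\mu^*(\lambda)\},\qquad\theta=\frac\rho{\mathrm e^\lambda-1}.$$
We will prove
$$\liminf\,(N-1)\big(\mathsf D(K,M,\varepsilon)-1\big)\ge\frac1{1+\theta}.\tag{10}$$
Letting $\mu\downarrow\mu_0$ then completes the proof of Theorem 1.

### 5.1 The Prices

Let $\omega$ be the signed measure on $[0,1]$ with density $w(z)=\theta\lambda\mathrm e^{\lambda(1-z)}$ and an additional atom of mass $-(\rho-1)$ at $0$. Put $Y(z)=\frac{z-\mu}{1-\mu}$ and $\kappa=w(\mu)$. With $0^0=1$, define
$$\alpha_u=\int_{(\mu,1]}Y^u\,d\omega,\qquad\eta_u=\int_{[0,\mu]}Y^u\,d\omega,\qquad\bar\eta=\sum_{u\ge1}|\eta_u|,$$
$$\sigma_a^+=\int_{(\mu,1]}z^a\,d\omega,\qquad\sigma_a^-=\int_{[0,\mu]}z^a\,d\omega.$$
If $u$ is binomial with parameters $a$ and $1-\mu$, then $\mathbb E\,Y(z)^u=z^a$. Hence
$$\mathbb E\,\alpha_u=\sigma_a^+,\qquad\mathbb E\,\eta_u=\sigma_a^-.\tag{11}$$

**Lemma 2.** *Under (8), the following hold.*

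*(a) $\alpha_0+\eta_0=1$. For all $u\ge0$, $0\le\alpha_u\le\alpha_0$ and $\alpha_u+\eta_u\ge0$.*

*(b) $N\bar\eta\le\eta_0$.*

*(c) $(1-\mu)\kappa\ge2(1-\theta)$.*

*(d) For all $a\ge0$, with the left sides read as $0$ when $a=0$,*
$$a\sigma_{a-1}^+=\lambda\sigma_a^++\lambda\theta-\kappa\mu^a,\qquad a\sigma_{a-1}^-\le\lambda\sigma_a^-+\kappa\mu^a.$$

*Proof.* See Appendix A. ∎

### 5.2 An Inequality for One Query

Fix a set $G\subseteq[K]$ and a profile $\delta$. For $i\in G$, put
$$\ell=\delta(G),\qquad j_i=\delta(G-i),\qquad x_i=\ell-j_i.$$
The *core* of the layer $t\in(0,\ell]$ is $C_t=\{i\in G:j_i<t\}$. For a single sum supported in $G$, every core equals the support. Given $B\subseteq G$, define the price of the layer and the total price by
$$p_t(B)=\alpha_{|C_t\setminus B|}+\eta_{|C_t\setminus B|}\,\mathbf 1\big[\delta(B\cup C_t)\ge t\big],\qquad F(B)=\int_0^\ell p_t(B)\,dt.\tag{12}$$
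By Lemma 2(a) and (b), $0\le p_t(B)\le1$. If $t\le\delta(B)$, then $C_t\subseteq B$ and $p_t(B)=1$.

For $W\in G$ and $S\subseteq G-W$, define
$$\begin{aligned}
\zeta(W,S)&=\min\{\delta(S+W),j_W\}-\delta(S),\\
\beta(W,S)&=\int_{j_W}^\ell p_t(S+W)\,dt+(1-\theta)^+\zeta(W,S),\\
\Omega(W,S)&=(N-1)\big(F(S+W)+\theta\ell\big)-\big(2N+(N-1)\theta\big)x_W.
\end{aligned}$$
Here $\beta$ is the charge and $\Omega$ is the credit. Both $\zeta$ and $\beta$ are nonnegative.

**Lemma 3.** *Let $B$ be a $\mu$-random subset of $G$, and for each $W$ let $S$ be a $\mu$-random subset of $G-W$. Then*
$$\sum_{W\in G}\mathbb E\,\beta(W,S)\le\lambda\big(\mathbb EF(B)+\theta\ell\big).$$

*Proof.* Put $a_t=|C_t|$ and $P_t=\Pr[\delta(B\cup C_t)\ge t]$. The indicator in (12) depends only on $B\setminus C_t$, so it is independent of $|C_t\setminus B|$. By (11),
$$\mathbb EF(B)=\int_0^\ell\big(\sigma_{a_t}^++P_t\sigma_{a_t}^-\big)dt.$$
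The condition $t>j_W$ means that $W\in C_t$. The same computation and Lemma 2(d) therefore give
$$\sum_W\mathbb E\int_{j_W}^\ell p_t(S+W)\,dt=\int_0^\ell a_t\big(\sigma_{a_t-1}^++P_t\sigma_{a_t-1}^-\big)dt\le\lambda\big(\mathbb EF(B)+\theta\ell\big)-\kappa V,\tag{13}$$
where $V=\int_0^\ell\mu^{a_t}(1-P_t)\,dt$.

The quantity $V$ is the expected length of $\{t:C_t\subseteq B,\ \delta(B)<t\}$. This length is $0$ if $B=G$. Otherwise it is $j_i-\delta(B)$, where $i$ minimizes $j_i$ over $G\setminus B$. For this $i$ we have $\zeta(i,B)\le j_i-\delta(B)$. Supermodularity also gives
$$\sum_{W\in G\setminus(B+i)}\big(\delta(B+W)-\delta(B)\big)\le\delta(G-i)-\delta(B)=j_i-\delta(B).$$
It follows that
$$\sum_W\mathbb E\,\zeta(W,S)=\frac1{1-\mu}\,\mathbb E\sum_{W\in G\setminus B}\zeta(W,B)\le\frac{2V}{1-\mu}.$$
Multiply this by $(1-\theta)^+$, add (13), and apply Lemma 2(c). ∎

### 5.3 An Inequality for One Retrieval

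A subscript $n$ marks quantities computed from the profile of server $n$.

**Lemma 4.** *Let $W\in G$, and let $S\subseteq G-W$ have any size. Fix a query tuple for which $A_{1:N}$ and $X_S$ determine $X_W$. Then*
$$(N-1)(1+\theta)(b-1)-1\ \ge\ \sum_{n=1}^N\max\{\Omega_n(W,S),-\beta_n(W,S)\}.\tag{14}$$

*Proof.* Write $j_n,x_n$ for the values of $j_W,x_W$ at server $n$. Put $d_n=\delta_n(S)$ and $c_n=\delta_n(S+W)-d_n$. Supermodularity gives $c_n\le x_n$.

**Step 1: the slack in decoding.** Let $U=G\setminus(S+W)$. For $B\subseteq U$, define
$$\phi_n(B)=\frac{I(A_n;X_B\mid X_{S+W})}L,\qquad\phi(B)=\frac{I(A_{1:N};X_B\mid X_{S+W})}L.$$
Put $v_n=\phi_n(U)$ and $g_n=\phi(U)-v_n$. Apply data processing first to $X_B$, and then to $X_{U\setminus B}$ given $X_B$. This yields
$$0\le\phi(B)-\phi_n(B)\le g_n.\tag{15}$$
For each server $m$, we have $H(A_{1:N}\mid X_G)/L\ge b_m-\ell_m$. Hence (6) gives
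$$b-\sum_n\delta_n(S\cup B)\ge1+\phi(U)-\phi(B)+b_m-\ell_m.$$
Sum over $m$ and use $\ell_m=d_m+c_m+\phi(U)-g_m$. We obtain
$$\Gamma:=(N-1)b-N-\sum_n\big((N-1)d_n-c_n\big)\ \ge\ \sum_mg_m+Ns_0,\tag{16}$$
where
$$s_0=\max_{B\subseteq U}\Big(\sum_n\big(\delta_n(S\cup B)-d_n\big)-\phi(B)\Big)\ge0.$$

**Step 2: the price of the interference.** Put $\Phi_n=F_n(S+W)-d_n-c_n$. This is the total price of the layers $t=d_n+c_n+t'$ with $0<t'\le v_n$. For such a layer, the part of the core outside $S+W$ is
$$C'=\{i\in U:\phi_n(U-i)<t'\},$$
and the indicator in (12) is $\mathbf 1[\phi_n(C')\ge t']$. It vanishes when $C'$ is empty. Thus each of these layers has price at most $\bar p:=\alpha_0+\bar\eta$, and $0\le\Phi_n\le\bar pv_n$.

We next express $\Phi_n$ through $\phi_n$. Draw $z$ from the normalized restriction of $\omega$ to $(\mu,1]$, and let $R$ be a $(1-Y(z))$-random subset of $U$. Then $\alpha_{|C'|}=\alpha_0\Pr[R\cap C'=\emptyset]$.

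For a nonempty $C\subseteq U$, monotonicity shows that $C'=C$ and $\phi_n(C)\ge t'$ hold together exactly when
$$\max_{i\in C}\phi_n(U-i)<t'\le\phi_n(C).$$
The sets $C'$ are nested, so at most one set of each size occurs. Integrating over $t'$ gives
$$\Phi_n=\alpha_0\,\mathbb E\min_{i\in R}\phi_n(U-i)+\sum_{u=1}^{|U|}\eta_u\chi_u(\phi_n),\tag{17}$$
where an empty minimum is read as $\phi_n(U)$, and
$$\chi_u(\psi)=\max_{C\subseteq U,\,|C|=u}\Big(\psi(C)-\max_{i\in C}\psi(U-i)\Big)^+.$$
Clearly $0\le\chi_u(\phi_n)\le v_n$. By (15), $|\chi_u(\phi_n)-\chi_u(\phi)|\le g_n$.

Finally, let $\Psi_n$ be the part of $\Phi_n$ contributed by the layers $t>j_n$. Then
$$\Psi_n\ge\max\{0,\ \Phi_n-\bar p\,(j_n-d_n)\}.\tag{18}$$

**Step 3: comparing the servers.** We claim that for every $J\subseteq[N]$,
$$\Gamma\ge\sum_{n\in J}\big((N-1)\Phi_n-Nx_n\big)-\sum_{n\notin J}\Psi_n.\tag{19}$$
For $J=\emptyset$ this follows from (16) and (18). Otherwise put
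$$s=s_0+\sum_{n\in J}x_n,\qquad j'=\sum_{n\notin J}(j_n-d_n)\ge0.$$
Supermodularity gives $\delta_n(S\cup B)-d_n\ge\phi_n(B)-x_n$. By the definition of $s_0$, for all $B\subseteq U$,
$$\sum_{n\in J}\phi_n(B)\le\phi(B)+s,\qquad\sum_{n\in J}v_n+j'\le\phi(U)+s.\tag{20}$$

For $m\in J$, the second inequality in (20) gives
$$\sum_{n\in J}\Phi_n-\Phi_m\le\bar p\sum_{n\in J-m}v_n\le\bar p\,(g_m+s-j').\tag{21}$$

For $m\notin J$, we treat the two terms of (17) separately. By (15) and (20), $\sum_{n\in J}\phi_n\le\phi_m+g_m+s$ pointwise. A sum of minima is at most the minimum of the sums. Hence the first terms contribute at most $\alpha_0(g_m+s)$ to $\sum_{n\in J}\Phi_n-\Phi_m$.

Choose $k\in J$ with $g_k$ smallest. The second terms contribute at most
$$\bar\eta\Big(g_m+g_k+\sum_{n\in J-k}v_n\Big).$$
The inner sum is empty if $|J|=1$. Otherwise it is at most $g_k+s$ by (20), and $2g_k\le\sum_{n\in J}g_n$. In both cases,
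$$\sum_{n\in J}\Phi_n-\Phi_m\le\bar p\,(g_m+s)+\bar\eta\sum_{n\in J}g_n.\tag{22}$$

Sum (21) and (22) over all $m$, and apply (18). Since $J$ is nonempty,
$$(N-1)\sum_{n\in J}\Phi_n-\sum_{n\notin J}\Psi_n\le(\alpha_0+N\bar\eta)\Big(\sum_mg_m+Ns\Big).$$
By Lemma 2(a) and (b), $\alpha_0+N\bar\eta\le1$. Now (16) proves (19).

**Step 4: collecting terms.** Applying (6) to $G-W$ gives $b-1\ge\sum_nj_n$. Add $(N-1)\theta$ times this inequality to (19), and move the sum in the definition of $\Gamma$ to the right. The left side becomes that of (14). On the right, a server $n\in J$ contributes
$$(N-1)F_n(S+W)-Nc_n-Nx_n+(N-1)\theta(\ell_n-x_n)\ \ge\ \Omega_n.$$
A server $n\notin J$ contributes at least $-c_n-\Psi_n+\theta\zeta_n$, because $j_n\ge\zeta_n$. The layers up to $\delta_n(S+W)$ have price $1$, so
$$c_n+\Psi_n=\zeta_n+\int_{j_n}^{\ell_n}p_{n,t}(S+W)\,dt.$$
This contribution is therefore at least $-\beta_n$. Choosing $J=\{n:\Omega_n\ge-\beta_n\}$ proves (14). ∎

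### 5.4 Averaging over the Demand and the Side Information

Consider a private scheme of cost $D$. By Lemma 1 we may assume $D\le2$. All $o(1)$ terms below are uniform over schemes and queries.

Let $\tau=\lfloor\sqrt K\rfloor$. Draw $G$ uniformly among the subsets of $[K]$ of size $K-\tau$. Draw $W$ uniformly from $G$, and let $S$ be a $\mu$-random subset of $G-W$. Run the scheme for $(W,S_0)$, where $S_0$ is an $M$-subset of $[K]-W$ chosen inside $S$ whenever $|S|\ge M$.

Since $\mu>\mu_0$, the event $|S|\ge M$ has probability $1-o(1)$. On this event (14) holds. Outside it, (14) fails by at most $\mathcal O(1+b)$, and $\mathbb E[b\mid G,W,S]\le D$. Hence
$$(N-1)(1+\theta)(D-1)-1\ge\mathbb E\sum_n\max\{\Omega_n,-\beta_n\}-o(1).$$
If $0\le\nu\le P\le\mathrm e^\varepsilon\nu$ and $\beta\ge0$, then
$$P\max\{\Omega,-\beta\}=P(\Omega+\beta)^+-P\beta\ge\nu\,(\Omega-\mathrm e^\varepsilon\beta).$$
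Thus (5) yields
$$(N-1)(1+\theta)(D-1)-1\ge\sum_{n,q}\nu_n(q)\,\mathbb E_{G,W,S}\big[\Omega_{n,q}-\mathrm e^\varepsilon\beta_{n,q}\big]-o(1).\tag{23}$$
In each term of (23) the query, and hence its profile $\delta$, is fixed. We bound the term with three estimates.

*First*, let $\bar\delta_i$ be the average of $\delta$ over the sets of size $i$. This sequence is nondecreasing and, by supermodularity, convex. Therefore
$$\mathbb E\,x_W=\bar\delta_{K-\tau}-\bar\delta_{K-\tau-1}\le\frac{\delta([K])}{\tau+1}.$$
This estimate is the reason for leaving $\tau$ messages outside $G$.

*Second*, fix $G$ and let $B$ be a $\mu$-random subset of $G$. The law of $S+W$ has density $|B|/(\mu|G|)$ with respect to that of $B$. Since $0\le F\le\ell$, the Cauchy–Schwarz inequality gives
$$\mathbb EF(S+W)\ge\mathbb EF(B)-\frac\ell{\sqrt{\mu|G|}}.$$

*Third*, for fixed $G$, Lemma 3 and (7) give
$$\mathrm e^\varepsilon\,\mathbb E\,\beta(W,S)\le\frac{\mathrm e^\varepsilon\lambda}{|G|}\big(\mathbb EF(B)+\theta\ell\big)=\big(N-1+o(1)\big)\big(\mathbb EF(B)+\theta\ell\big).$$

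Together these show that each expectation in (23) is at least $-o(1)\,\delta_{n,q}([K])$. By (5), $\sum_{n,q}\nu_n(q)\delta_{n,q}([K])\le D$. Hence the right side of (23) is at least $-o(1)$. This proves (10) and Theorem 1. ∎

### 5.5 Single-Sum Schemes

It remains to prove the converse in Theorem 2, so let $\mu_0\le\mu^*(\lambda)$. Increasing $\varepsilon$ by a small constant preserves privacy and decreases $\lambda$ slightly. By continuity of $\mathsf D_\infty(\lambda,0)$, we may thus assume $\mu_0<\mu^*(\lambda)$. Take $\mu=\mu^*(\lambda)$, so that $\rho=1$.

Now $\omega$ is a probability measure and $|Y|\le1$. Parts (a) and (d) of Lemma 2 hold without (8), as noted in Appendix A, and the prices lie in $[0,1]$. Apart from this bound on the prices, part (b) was used only to prove (19). Part (c) was used only to control $\zeta$. We check these two points directly.

On subsets of $G$, the profile of a single sum is either zero or $\mathbf 1[\operatorname{supp}q\subseteq B]/(N-1)$. In both cases $\zeta=0$.

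The $N$ supports in one retrieval agree outside $S+W$, so the $\Phi_n$ have a common value $\Phi\le\frac1{N-1}$. If $\Phi=0$, the right side of (19) is nonpositive. If $\Phi>0$, all supports lie in $G$, and every non-inference server has $j_n=0$, $x_n=\frac1{N-1}$ and $\Psi_n=\Phi$. Such a server contributes at most $-\Phi$ to (19), whether or not it belongs to $J$. The inference server contributes at most $(N-1)\Phi$. Since $\Gamma\ge0$, (19) holds in both cases.

The rest of the argument is unchanged. It gives (10) for single-sum schemes with $\rho=1$, which proves Theorem 2. ∎

## 6 Conclusion

Under leaky $(W,S)$-privacy, even a linear amount of side information can be asymptotically useless. For $\mu<\min\{\frac1{10},\frac1{N+2}\}$, this happens exactly when $\mu\le\mu^*(\lambda)$. The same curve is exact for single-sum schemes at every fraction $\mu<1$.

The constants $\frac1{10}$ and $\frac1{N+2}$ come from Lemma 2, and we do not claim that they are optimal. It remains open whether more general answers can move the threshold at larger fractions. The exact limiting cost outside (8) is also open.

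## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. IEEE FOCS*, 1995, pp. 41–50.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, pp. 4075–4088, 2017.

[3] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, "Private information retrieval with side information," *IEEE Trans. Inf. Theory*, vol. 66, no. 4, pp. 2032–2043, 2020.

[4] Z. Chen, Z. Wang, and S. A. Jafar, "The capacity of T-private information retrieval with private side information," *IEEE Trans. Inf. Theory*, vol. 66, no. 8, pp. 4761–4773, 2020.

[5] L. Erhili and A. Heidarzadeh, "Achieving capacity of PIR with private side information with low sub-packetization and without MDS codes," arXiv:2401.16630, 2024.

[6] I. Samy, R. Tandon, and L. Lazos, "On the capacity of leaky private information retrieval," in *Proc. IEEE ISIT*, 2019, pp. 1262–1266.

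[7] I. Samy, M. Attia, R. Tandon, and L. Lazos, "Asymmetric leaky private information retrieval," *IEEE Trans. Inf. Theory*, vol. 67, no. 8, pp. 5352–5369, 2021.

[8] C. Tian, H. Sun, and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, pp. 7613–7627, 2019.

[9] W. Zhao, Y.-S. Huang, C. Tian, and A. Sprintson, "Optimizing leaky private information retrieval codes to achieve $O(\log K)$ leakage ratio exponent," in *Proc. IEEE ISIT*, 2025; arXiv:2501.12310.

[10] Y. Huangfu and T. Bai, "On the leaky private information retrieval with side information," arXiv:2601.09960, 2026.

[11] C. Anand, J. Seshadri, P. Krishnan, and G. R. Kurri, "Converse bounds for Sun-Jafar-type weak private information retrieval," arXiv:2601.10643, 2026.

[12] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *Proc. CRYPTO*, 2019.

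## Appendix A: Proof of Lemma 2

Let $Z$ have density $\lambda\mathrm e^{-\lambda z}/(1-\mathrm e^{-\lambda})$ on $[0,1]$. Integration by parts gives
$$\mathbb EZ=\mu^*,\qquad\mathbb EZ^2=\frac{2\mu^*}\lambda-\frac1{\mathrm e^\lambda-1}.$$
The derivative of $\mu^*$ in $\lambda$ is $-\operatorname{Var}Z$, so $\mu^*$ decreases strictly from $\frac12$ to $0$.

The measure $\omega$ is $\rho$ times the law of $Z$, minus $\rho-1$ times the unit mass at $0$. It has total mass $1$ and mean $\rho\mu^*\ge\mu$. Put $\gamma=\frac\mu{1-\mu}<1$, so that $Y$ ranges over $[-\gamma,1]$.

If $\rho>1$, then $\mu^*<\frac1{10}$, which forces $\lambda>9$. Since $\lambda\mu^*=1-\lambda/(\mathrm e^\lambda-1)$, in this case
$$0.99<\lambda\mu^*<1,\qquad0.99\rho<\lambda\mu<\rho<\tfrac32.\tag{24}$$

**Part (a).** Only the inequality $\int Y^u\,d\omega\ge0$ for $u\ge1$ needs proof.

Let $u$ be odd. The odd polynomial $y^u-\gamma^{u-1}y$ vanishes at $-\gamma$, which is the value of $Y$ at the atom. It is nonnegative on $[-\gamma,0]$ and on $[\gamma,1]$. Since $w$ decreases, pairing $y$ with $-y$ on $[-\gamma,\gamma]$ gives
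$$\int Y^u\,d\omega\ge\gamma^{u-1}\int Y\,d\omega\ge0.$$

Let $u$ be even. The claim is immediate if $\rho=1$. If $\rho>1$, put $\tilde Z=Z/\mu-1$. We must show that $\mathbb E\tilde Z^u\ge1-1/\rho$. For $u=2$ this is equivalent to $\mathbb EZ^2\ge\rho(\mu^*)^2$. It holds because (24) and $\lambda>9$ give
$$\mathbb EZ^2>2(\mu^*)^2-\frac1{\mathrm e^\lambda-1}>\tfrac32(\mu^*)^2.$$
For $u\ge4$, use $\Pr[\tilde Z\ge i]\ge\mathrm e^{-3(i+1)/2}-\mathrm e^{-9}$ to obtain
$$\mathbb E\tilde Z^u\ge\Pr[\tilde Z\ge1]+15\Pr[\tilde Z\ge2]+65\Pr[\tilde Z\ge3]>0.36>1-\frac1\rho.$$

**Part (b).** On $[0,\mu]$ we have $-\gamma\le Y\le0$, and $Y(0)=-\gamma$. Therefore
$$-(\rho-1)\gamma^u\le(-1)^u\eta_u\le\eta_0\gamma^u.$$
If $\rho>1$, then (24) gives $\alpha_0=\rho\Pr[Z>\mu]\le\rho\mathrm e^{-0.99\rho}<\frac12$. Hence $\rho-1<\frac12<\eta_0$. In all cases $|\eta_u|\le\eta_0\gamma^u$, and $\mu<\frac1{N+2}$ gives
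$$\bar\eta\le\eta_0\,\frac\mu{1-2\mu}\le\frac{\eta_0}N.$$

**Part (c).** If $\rho>1$, then (24) gives
$$(1-\mu)\kappa\ge0.9\,\lambda\rho\,\mathrm e^{-\rho}\ge0.9\cdot9\cdot\tfrac32\mathrm e^{-3/2}>2.$$
If $\rho=1$, multiplying by $1-\mathrm e^{-\lambda}$ turns the claim into
$$(1-\mu)\lambda\mathrm e^{-\mu\lambda}+4\mathrm e^{-\lambda}\ge2.$$
Here $\mu\le\mu^*<1/\lambda$, and $t\mathrm e^{-\mu t}$ increases for $t<1/\mu$. For $\lambda\ge3$, the first term is therefore at least $2.7\,\mathrm e^{-0.3}>2$.

For $\lambda\le3$, the left side is at least $\psi(\lambda)=0.9\lambda\mathrm e^{-\lambda/10}+4\mathrm e^{-\lambda}$. On $[0,3]$ we have $\psi''\ge4\mathrm e^{-3}-0.18>0$. Also $\psi(1.9)>2.012$ and $0<\psi'(1.9)<0.005$. The tangent at $1.9$ thus shows that $\psi>2$ on $[0,3]$.

**Part (d).** We have $w'=-\lambda w$, $w(\mu)=\kappa$ and $w(1)=\lambda\theta$. Integration by parts on $[\mu,1]$ gives the identity. For $a\ge1$, integration by parts on $[0,\mu]$ gives
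$$a\sigma_{a-1}^-=\lambda\sigma_a^-+\kappa\mu^a-(\rho-1)\mathbf 1[a=1].$$
For $a=0$, the inequality follows from $\sigma_0^-=\eta_0\ge0$.

When $\rho=1$, the proofs of (a) and (d) use only $0<\mu\le\mu^*(\lambda)$. ∎

## Appendix B: Proof of Theorem 3

**Lower bound.** Consider a private scheme of cost $D$, and draw $(W,S)$ uniformly among the admissible pairs. Use the notation of Section 5.2 with $G=[K]$, and put $v=\ell-\delta(S+W)$. Applying (6) to $[K]-W$ and to $S$ shows that every retrieval satisfies
$$\sum_nx_{n,W}\ge1,\qquad\sum_nj_{n,W}\le b-1,\qquad v_n\le b-1\quad(n\in[N]).\tag{25}$$

Fix $\xi\in(0,\frac12]$. Call $(W,S)$ *good* for a query if $j_W+v<\xi\ell$. Every other pair satisfies $x_W\le\ell\le(j_W+v)/\xi$. By (25), those pairs contribute at most $(N+1)(D-1)/\xi$ to $\mathbb E\sum_nx_{n,W}$.

Now fix a query that has a good pair. Put $C=\{i:x_i\ge\xi\ell\}$ and $h=|C|$. For a good pair, $x_W>(1-\xi)\ell\ge\xi\ell$, while $x_i\le v<\xi\ell$ for all $i\notin S+W$. Thus $W\in C\subseteq S+W$, and $h\in[M+1]$.

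Each $W\notin C$ has $j_W\ge(1-\xi)\ell$. Averaging over $(W,S)$ with the query fixed, we get
$$\mathbb E\big[x_W\mathbf 1[\text{good}]\big]\le\ell\,\frac hK\,\frac{\binom M{h-1}}{\binom{K-1}{h-1}}=\ell\,\frac{K-h}K\,\frac{\binom M{h-1}}{\binom{K-1}h}\le\frac{\mathbb E\,j_W}{(1-\xi)c}.$$
The resulting inequality is trivial for a query with no good pair. By (5) and (25), the good pairs contribute at most $\mathrm e^\varepsilon(D-1)/((1-\xi)c)$. Hence
$$1\le(D-1)\Big(\frac{N+1}\xi+\frac{\mathrm e^\varepsilon}{(1-\xi)c}\Big).$$
The choice $\xi=\sqrt{N+1}\big/\big(\sqrt{N+1}+\sqrt{\mathrm e^\varepsilon/c}\big)$ is at most $\frac12$ by hypothesis, and it gives the stated bound.

**The coefficient.** Put $c_h=\binom{K-1}h/\binom M{h-1}$. For $h\le M$,
$$\frac{c_{h+1}}{c_h}=\frac{h(K-1-h)}{(h+1)(M+1-h)}.$$
This ratio is less than $1$ exactly when $h(K-M-1)\le M$. The minimum is therefore attained at $h=1+\lfloor\frac M{K-M-1}\rfloor$. It equals $c_1=K-1$ exactly when $M\le K/2-1$.

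If $K\ge M+3$, this $h$ satisfies $h-1\le M/2<M-h+2$, so (9) holds for large $\varepsilon$. Lemma 1 then gives the cost $1+(c+o(1))\mathrm e^{-\varepsilon}$. ∎

## Appendix C: Proof of Theorem 4

Put $k=K-M\ge2$.

**Upper bound.** Take $h=1+\lfloor\frac M{2k}\rfloor$. Then $h-1\le M/4$, so (9) holds whenever $\mathrm e^\varepsilon\ge2$. Moreover,
$$\frac{\binom{K-1}{h-1}}{\binom M{h-1}}=\prod_{i=0}^{h-2}\Big(1+\frac{k-1}{M-i}\Big)\le\exp\Big(\frac{(h-1)k}{M-h+2}\Big)\le\mathrm e^{2/3}<2.$$
Since $K\le3kh$, we also have $\binom{K-1}i\le3k\binom{K-1}{i-1}$ for $i\ge h$. Hence
$$\frac{T_1}{T_0}\le2\sum_{i\ge1}(3kr)^i.$$
By Lemma 1, the cost is at most $D$ once $kr$ is below a positive constant depending only on $N$ and $D$. Thus $\varepsilon=\ln k+\mathcal O(1)$ suffices.

**Lower bound.** In a problem with $k$ messages and no side information, the user can generate $M$ uniform dummy messages and attach them to every query. The user can then run any scheme for $(K,M)$ with the dummies as side information. This preserves privacy and does not increase the cost, so $\mathsf D(K,M,\varepsilon)\ge\mathsf D(k,0,\varepsilon)$. The reduction is the usual conditioning on the side information; compare [4].

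Choose $\lambda$ with $\mathsf D_\infty(\lambda,0)>D$. By Theorem 1, there is a $k_0$ such that
$$\mathsf D\Big(k,0,\ln\frac{(N-1)k}\lambda\Big)>D\qquad\text{for all }k\ge k_0.$$
The optimal cost is nonincreasing in $\varepsilon$, so for these $k$ the required exponent is at least $\ln k-\ln\frac\lambda{N-1}$. For $k<k_0$, the trivial bound $\varepsilon\ge0$ suffices. ∎
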